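# Linearly Convergent Spectral Gradient Algorithms for ℓ₁-Norm Minimization with or without Projection Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Sun (2012) solved the ℓ₁-regularized least squares problem by applying a spectral gradient method to a nonsmooth equation with parameter $\tau\le 1/L$, where $L=\lambda_{\max}(A^TA)$, and projecting once every $M$ iterations. We show that the projections are unnecessary. For every $\tau<2/L$, their method converges R-linearly if it never projects, or if $M$ is sufficiently large. After one test with a parameter $c\in[0,1)$ is added to the line search, the same holds for $\tau<2(1+c)/L$. If also $c\ge1/2$, projections may be made at arbitrary iterations, and the distance to every solution decreases. Examples show that this decrease can fail for each $c<1/2$, including in the original method, and that the constant $2(1+c)$ cannot be enlarged when arbitrary bounded trial steps are allowed.

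## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\triangleq g(x)+\rho\|x\|_1,\qquad g(x)\triangleq\tfrac12\|Ax-b\|^2, \tag{1.1}$$

with $0\ne A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $\rho\ge0$. It is a basic model in compressed sensing [1]. We put $L=\lambda_{\max}(A^TA)$.

Large instances are usually solved by methods that only multiply vectors by $A$ and $A^T$. Examples are iterative shrinkage [2], its acceleration [3], and SpaRSA [4, 5], which controls Barzilai–Borwein steps [6] through objective values. Xiao et al. [7] instead rewrote (1.1) as a monotone equation. They applied the spectral gradient projection method [8], in which each iteration ends with the hyperplane projection of Solodov and Svaiter [9].

Wu and Sun [10] used the smaller system $H(x)=0$, where $\tau>0$ and

$$H_i(x)\triangleq\max\{\tau(\nabla_ig(x)-\rho),\ \min\{x_i,\ \tau(\nabla_ig(x)+\rho)\}\}. \tag{1.2}$$

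A projection doubles the number of matrix-vector products in an iteration, so their method MSGP projects only once every $M$ iterations. Their main result [10, Theorem 3.8] states that, for $\tau\le1/L$, the iterates converge and their distance to each solution never increases. No rate is given. Moreover, inequality (3.11) of [10] needs the step along $-H(x_k)$ to be at most one, which the spectral rule does not guarantee. We will see that the assertion about distances is false.

Later derivative-free methods such as [11, 12] still use projections, while La Cruz [13] replaces them by a merit function based on the residual norm. The results closest to ours treat $H$ as a forward-backward residual. Zhao and Li [14] studied the monotonicity of such residuals. The iteration $x\mapsto x-tH(x)$ is known to converge for $\tau<4/L$ with short steps $0<t<2-\tau L/2$ [15, 16], and linearly so under an error bound [16]. For $\tau<2/L$, Giselsson et al. [17] accept longer, bounded steps if they give a smaller residual than the standard step. The Newton-type schemes in [18, 19] aim at fast local convergence and fall back on projections.

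In this paper, we allow long spectral steps for every $\tau<4/L$. The steps are controlled only by the inner product of two residuals. We need no projection, objective value, cap on the step, or decrease of the residual norm. With a line search parameter $c\in[0,1)$, where $c=0$ gives exactly the line search of [10], our results are as follows.

1. If $\tau L<2(1+c)$, the method converges R-linearly when projections are absent or sufficiently far apart. No rank, uniqueness, or strict complementarity assumption is made.
2. If in addition $c\ge1/2$, it converges R-linearly for every schedule of projections, and the distance to each solution decreases.
3. The bound $c\ge1/2$ is necessary for the decrease of distances. The first two results also cover arbitrary trial steps from a compact subinterval of $(0,\infty)$, and in that class the constant $2(1+c)$ is the best possible.

Section 2 develops the properties of $H$ that we need. Section 3 states the algorithm and proves the convergence theorem. Section 4 contains the two examples and the consequences for compressed sensing.

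We write $X^*$ for the solution set of (1.1), which is nonempty, closed, and convex. The optimal value is $f^*$, and $D(x)$ is the Euclidean distance from $x$ to $X^*$.

## 2. Preliminaries

Set

$$\beta=\tau L,\qquad B=\tau A^TA,\qquad G=\tau g,\qquad h=\tau\rho\|\cdot\|_1,\qquad F=\tau(f-f^*).$$

By (1.2), the point $T(x)\triangleq x-H(x)$ is the soft thresholding of $x-\nabla G(x)$ at level $\tau\rho$. It is therefore characterized by

$$H(x)-\nabla G(x)\in\partial h(T(x)), \tag{2.1}$$

and the zeros of $H$ are exactly the points of $X^*$. Since $B^2\preceq\beta B$, we also have

$$G(y)\ge G(x)+\langle\nabla G(x),y-x\rangle+\frac1{2\beta}\|\nabla G(y)-\nabla G(x)\|^2. \tag{2.2}$$

The first two propositions are known; see [15, 16] and [20], respectively.

**Proposition 2.1.** *Let $\beta<4$ and $\omega=1-\beta/4$. Then*

$$\langle H(x)-H(z),x-z\rangle\ge\omega\|H(x)-H(z)\|^2,\qquad\forall x,z\in\mathbb R^n. \tag{2.3}$$

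*In particular, $H$ is monotone and Lipschitz continuous with constant $1/\omega$, and $\|H(x)\|\le D(x)/\omega$.*

*Proof.* Let $e=H(x)-H(z)$ and $\delta=\nabla G(x)-\nabla G(z)$. By (2.1) and the monotonicity of $\partial h$, we have $\langle e-\delta,x-z-e\rangle\ge0$. By (2.2), $\langle\delta,x-z\rangle\ge\|\delta\|^2/\beta$. Hence

$$\langle e,x-z\rangle\ge\|e\|^2-\langle\delta,e\rangle+\|\delta\|^2/\beta\ge\omega\|e\|^2.\qquad\square$$

**Proposition 2.2.** *For each $R\ge0$ there is $\kappa>0$ such that $D(x)\le\kappa\|H(x)\|$ whenever $D(x)\le R$.*

*Proof.* Robinson [20] proved that a multifunction whose graph is a finite union of convex polyhedra is locally upper Lipschitz at every point. Applied to $H^{-1}$ at $0$, this gives $\kappa_0,\epsilon>0$ such that $D(x)\le\kappa_0\|H(x)\|$ whenever $\|H(x)\|\le\epsilon$. Take $\kappa=\max\{\kappa_0,R/\epsilon\}$. □

Inequality (2.3) controls only short steps. For long steps we use a three-point inequality. It is a quantitative form of angle-boundedness, a notion studied in [21].

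**Proposition 2.3.** *Let $N\ge1$, $x,z\in\mathbb R^n$, and $x^*\in X^*$. Put $u=H(x)$, $w=H(z)$, and $Q=\langle u,w\rangle+N\|u-w\|^2$. Then $Q\ge0$ and*

$$\langle u,z-x^*\rangle+N\langle u-w,x-z\rangle\ge\Big(1-\frac{N\beta}{4N-1}\Big)Q. \tag{2.4}$$

*Proof.* First, $Q=\frac14\|u+w\|^2+(N-\frac14)\|u-w\|^2\ge0$.

Let $\xi_0,\xi_1,\xi_2$ be subgradients of a convex function at $y_0,y_1,y_2$. Add the subgradient inequalities at $y_1,y_2,y_0$, evaluated at $y_0,y_1,y_2$, respectively. Then add $N-1$ times the two inequalities between $y_1$ and $y_2$. This gives

$$\langle\xi_1-\xi_0,y_2-y_0\rangle+N\langle\xi_1-\xi_2,y_1-y_2\rangle\ge0. \tag{2.5}$$

Write $e=u-w$, $a=\nabla G(x)-\nabla G(x^*)$, $\delta=\nabla G(x)-\nabla G(z)$, and $v=a-\delta/2$. Applying (2.5) to $h$ at $x^*,T(x),T(z)$, with the subgradients (2.1), we obtain

$$\langle u-a,z-x^*-w\rangle+N\langle e-\delta,x-z-e\rangle\ge0. \tag{2.6}$$

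The same combination for $G$ at $x^*,x,z$, now using (2.2), gives

$$\begin{aligned}
\langle a,z-x^*\rangle+N\langle\delta,x-z\rangle
&\ge\frac{\|a\|^2+\|\delta\|^2+\|a-\delta\|^2}{2\beta}+\frac{N-1}{\beta}\|\delta\|^2\\
&=\frac{\|v\|^2+(N-\frac14)\|\delta\|^2}{\beta}.
\end{aligned} \tag{2.7}$$

Adding (2.6) and (2.7), we find that the left side of (2.4) is at least

$$Q+\frac{\|v\|^2}{\beta}-\langle v,w\rangle+\frac{N-\frac14}{\beta}\|\delta\|^2-\Big\langle\delta,Ne+\frac w2\Big\rangle.$$

The minimum of this expression over all $v$ and $\delta$ is

$$Q-\frac\beta4\|w\|^2-\frac{\beta}{4N-1}\Big\|Ne+\frac w2\Big\|^2
=Q-\frac{N\beta}{4N-1}\big(\|w\|^2+\langle e,w\rangle+N\|e\|^2\big).$$

The last bracket equals $Q$. □

For $c\in[0,1)$ and $\beta<2(1+c)$, define

$$\eta\triangleq1-\frac{\beta}{2(1+c)}\in(0,\omega),\qquad \Psi(x)\triangleq F(T(x))+\eta\|H(x)\|^2. \tag{2.8}$$

The function $\Psi$ is used only in the analysis. It resembles the forward-backward envelope [22]. The idea that an inner product test can certify descent also appears in restart schemes [23].

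**Proposition 2.4.** *Let $c\in[0,1)$, $\beta<2(1+c)$, and $u=H(x)$. Then*

$$\eta\|u\|^2\le\Psi(x)\le\langle u,x-x^*\rangle+c\|u\|^2,\qquad\forall x^*\in X^*. \tag{2.9}$$

*If $t>0$, $z=x-tu$, and $\langle H(z),u\rangle\ge c\|u\|^2$, then*

$$\Psi(z)\le\Psi(x)-\eta\min\{t,1-c\}\|u\|^2. \tag{2.10}$$

*Proof.* Let $p=T(x)$. Since $G$ is quadratic and $\nabla G(p)=\nabla G(x)-Bu$, relation (2.1) yields

$$F(y)\ge F(p)+\langle(I-B)u,y-p\rangle+\tfrac12\langle y-p,B(y-p)\rangle,\qquad\forall y. \tag{2.11}$$

Taking $y=x^*$ and completing the square, we get

$$F(p)\le\langle u,p-x^*\rangle+\tfrac12\langle u,Bu\rangle\le\langle u,x-x^*\rangle+(\beta/2-1)\|u\|^2.$$

Since $F\ge0$ and $\eta+\beta/2-1=\beta c/(2+2c)\le c$, this proves (2.9).

Now put $w=H(z)$, $p'=T(z)$, $v=p-p'$, and $\Delta=F(p)-F(p')$. Inequality (2.11) and its counterpart at $p'$ give

$$\Delta\ge\langle(I-B)w,v\rangle+\tfrac12\langle v,Bv\rangle,\qquad
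-\Delta\ge-\langle(I-B)u,v\rangle+\tfrac12\langle v,Bv\rangle.$$

Let $\lambda=\max\{c,1-t\}\in[0,1)$ and $e=w-\lambda u$. Adding $\lambda$ times the second inequality to the first gives

$$(1-\lambda)\Delta\ge\langle e,v\rangle-\langle e,Bv\rangle+\frac{1+\lambda}{2}\langle v,Bv\rangle
\ge\langle e,v\rangle-\frac{\langle e,Be\rangle}{2(1+\lambda)}. \tag{2.12}$$

We have $v=e+(t-1+\lambda)u$. Either $t-1+\lambda=0$, or $\lambda=c>1-t$ and $\langle e,u\rangle\ge0$. In both cases $\langle e,v\rangle\ge\|e\|^2$. As $\lambda\ge c$, (2.12) implies $(1-\lambda)\Delta\ge\eta\|e\|^2$. Finally,

$$\|e\|^2=(1-\lambda)\big(\|w\|^2-\lambda\|u\|^2\big)+\lambda\|w-u\|^2.$$

Thus $\Delta\ge\eta(\|w\|^2-\lambda\|u\|^2)$, and so $\Psi(x)-\Psi(z)\ge\eta(1-\lambda)\|u\|^2$. This is (2.10). □

The last proposition will limit the growth of the spectral coefficients near $X^*$.

**Proposition 2.5.** *Let $\beta<4$. There are $\epsilon_0,C_0>0$ with the following property. If $\|H(x+\lambda s)\|\le U\le\epsilon_0$ for all $\lambda\in[0,1]$, and $\psi_0\triangleq-\langle H(x),s\rangle>0$, then*

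$$\langle H(x+s)-H(x),s\rangle\ge\min\Big\{\frac{\psi_0}{2},\ \frac{\psi_0^2}{C_0U^2}\Big\}. \tag{2.13}$$

*Proof.* Finitely many closed convex polyhedra with nonempty interior cover $\mathbb R^n$ in such a way that $H$ has an affine form $Jy+v_0$ on each. Applying (2.3) in the interior of a piece gives $\langle Jv,v\rangle\ge\omega\|Jv\|^2$ for all $v$. Hence $\ker J^T\subseteq\ker J$. The two kernels have equal dimension, so $\operatorname{range}J=(\ker J)^\perp$.

Let $\Pi$ be the orthogonal projector onto this subspace, on which $J$ is injective. There is then a constant $C_1>0$, common to all pieces, with

$$\|\Pi v\|^2\le C_1\langle Jv,v\rangle,\qquad\forall v.$$

Choose $\epsilon_0>0$ below all the nonzero numbers $\operatorname{dist}(v_0,\operatorname{range}J)$. Whenever $y$ lies in a piece and $\|H(y)\|\le\epsilon_0$, we then have $H(y)\in\operatorname{range}J$.

The function $\psi(\lambda)=-\langle H(x+\lambda s),s\rangle$ is continuous, piecewise affine, and nonincreasing. On each subinterval of $[0,1]$ that corresponds to one piece,

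$$\psi(\lambda)^2=\langle H(x+\lambda s),\Pi s\rangle^2\le C_1U^2\langle Js,s\rangle=-C_1U^2\psi'(\lambda).$$

The left side of (2.13) is $\psi(0)-\psi(1)$. If it is less than $\psi_0/2$, then $\psi>\psi_0/2$ on $[0,1]$. Integration then gives (2.13) with $C_0=4C_1$. □

## 3. Algorithms and Their Convergence

We now state a family of methods that contains those of [10].

**Algorithm 3.1** (spectral gradient method with optional projections). Choose $x_0\in\mathbb R^n$, $r>0$, $\nu\ge0$, $\sigma>0$, $\gamma\in(0,1)$, $c\in[0,1)$, and a set $K$ of nonnegative integers. Put $\theta_0=1$ and $k:=0$.

*Step 1.* Stop if $H(x_k)=0$. Otherwise put $d_k=-\theta_kH(x_k)$, where, for $k\ge1$,

$$\theta_k=\frac{\|s_{k-1}\|^2}{\langle H(x_k)-H(x_{k-1}),s_{k-1}\rangle+r\|H(x_k)\|^\nu\|s_{k-1}\|^2},\qquad s_{k-1}=x_k-x_{k-1}. \tag{3.1}$$

*Step 2.* Let $\alpha_k$ be the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ for which $z=x_k+\alpha d_k$ satisfies

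$$\langle H(z),H(x_k)\rangle\ge\max\big\{\sigma\alpha\|H(z)\|\|H(x_k)\|,\ c\|H(x_k)\|^2\big\}. \tag{3.2}$$

Put $z_k=x_k+\alpha_kd_k$. If $H(z_k)=0$, stop and return $z_k$.

*Step 3.* If $k\notin K$, put $x_{k+1}=z_k$. If $k\in K$, put

$$x_{k+1}=x_k-\frac{\langle H(z_k),x_k-z_k\rangle}{\|H(z_k)\|^2}H(z_k). \tag{3.3}$$

Increase $k$ by one and return to Step 1.

*Remark 3.2.* (i) For $c=0$, Steps 1 and 2 are those of [10]. The choice $K=\{M,2M,\dots\}$ then gives MSGP, and $K=\emptyset$ gives MSGP without projections.

(ii) The second term in (3.2) is a test of the kind used in [24] to prepare a projection. Here it serves to make the projection unnecessary.

(iii) We call (3.1) the *spectral rule*. We also allow a *bounded rule*, in which $\theta_0,\theta_1,\dots$ are arbitrary numbers in a fixed interval $[\theta_{\min},\theta_{\max}]\subset(0,\infty)$.

From now on we write $u_k=H(x_k)$, $w_k=H(z_k)$, and $t_k=\alpha_k\theta_k$, so that $z_k=x_k-t_ku_k$.

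**Lemma 3.3.** *Let $\beta<4$. Algorithm 3.1 is well defined under either rule. For every $U>0$ there is $\underline t>0$, independent of $k$ and $K$, such that $t_k\ge\underline t$ whenever $\|u_k\|\le U$.*

*Proof.* Suppose that $\theta_k>0$, and consider a trial point $z$ with $\alpha\theta_k\le\omega(1-c)/2$. Proposition 2.1 gives $\|H(z)-u_k\|\le\frac{1-c}2\|u_k\|$. Therefore

$$\langle H(z),u_k\rangle\ge\tfrac{1+c}{2}\|u_k\|^2,\qquad\|H(z)\|\le\tfrac32\|u_k\|.$$

If also $\alpha\le1/(3\sigma)$, then (3.2) holds. So Step 2 ends, and

$$t_k\ge\min\Big\{\theta_k,\ \frac{\gamma\theta_k}{3\sigma},\ \frac{\gamma\omega(1-c)}2\Big\}.$$

Unless the algorithm stops, (3.2) gives $\langle w_k,u_k\rangle>0$, and hence $s_k\ne0$. By monotonicity, the next denominator in (3.1) is positive. Finally, $\theta_k\ge(\omega^{-1}+r\|u_k\|^\nu)^{-1}$ under the spectral rule, and $\theta_k\ge\theta_{\min}$ under a bounded rule. □

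Part (i) of the next lemma is the usual projection estimate [9], sharpened by (2.3). Part (ii) replaces [10, Lemma 3.7] and puts no upper bound on $t_k$.

**Lemma 3.4.** *Let $\beta<2(1+c)$ and $x^*\in X^*$. The inequality*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2c\eta\,t_k\|u_k\|^2 \tag{3.4}$$

*holds (i) if $k\in K$, and (ii) if $k\notin K$ and $c\ge1/2$.*

*Proof.* (i) Write $x_{k+1}=x_k-\mu w_k$ with $\mu=t_k\langle w_k,u_k\rangle/\|w_k\|^2>0$. By (2.3),

$$\langle w_k,x_k-x^*\rangle=\mu\|w_k\|^2+\langle w_k,z_k-x^*\rangle\ge(\mu+\omega)\|w_k\|^2.$$

Hence $\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\omega t_k\langle w_k,u_k\rangle$. Now use (3.2) and $\omega\ge\eta$.

(ii) For any $N\ge1$, the test (3.2) shows that the left side of (2.4), at $x=x_k$ and $z=z_k$, is at most

$$\langle u_k,x_k-x^*\rangle-\big(1-N(1-c)\big)t_k\|u_k\|^2. \tag{3.5}$$

Take $N=1/(2-2c)\ge1$. Then $N/(4N-1)=1/(2+2c)$, and $Q\ge c\|u_k\|^2$. Proposition 2.3 gives

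$$\langle u_k,x_k-x^*\rangle\ge(t_k/2+c\eta)\|u_k\|^2.$$

Expanding $\|x_k-t_ku_k-x^*\|^2$ proves (3.4). □

Call $K$ *$M$-separated* if all its elements are at least $M$ and any two of them differ by at least $M$. The empty set is $M$-separated for every $M$. We can now state the main result.

**Theorem 3.5.** *Let $c\in[0,1)$ and $0<\tau<2(1+c)/L$. Run Algorithm 3.1 with the spectral rule or a bounded rule. In each of the following cases, it either stops at a solution of (1.1) or generates a sequence that converges R-linearly to a solution.*

*(i) $c\ge1/2$ and $K$ is arbitrary. In this case (3.4) holds for all $k$ and all $x^*\in X^*$, and $D(x_k)$ tends to zero Q-linearly.*

*(ii) $c<1/2$ and $K$ is $M_0$-separated, where the integer $M_0$ depends only on the problem, the scalar parameters, and $x_0$. In particular, $K=\emptyset$ is always allowed, and then $\Psi(x_k)$ tends to zero Q-linearly.*

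*Proof.* The algorithm stops only at a zero of $H$, so we assume that the sequence is infinite.

(i) Lemma 3.4 gives (3.4). Thus $D(x_k)\le R\triangleq D(x_0)$ and $\|u_k\|\le R/\omega$. Take $\kappa$ from Proposition 2.2 and $\underline t$ from Lemma 3.3. Choosing in (3.4) the solution nearest to $x_k$, we obtain

$$D(x_{k+1})^2\le\big(1-2c\eta\underline t/\kappa^2\big)D(x_k)^2,\qquad\|x_{k+1}-x_k\|\le2D(x_k).$$

The steps are bounded by a geometric sequence, so $\{x_k\}$ converges R-linearly. Its limit lies in $X^*$.

(ii) We first estimate the residuals and then the steps.

*The residuals.* Let $S=\{x:\Psi(x)\le\Psi(x_0)\}$ and $R=\sup_{x\in S}D(x)$. Both $f(T(x))$ and $\|H(x)\|$ are bounded on $S$. If $\rho>0$, then $f$ is coercive and $x=T(x)+H(x)$, so $S$ is bounded. If $\rho=0$, then $H(x)=B(x-x^*)$, so $D$ is bounded by a multiple of $\|H\|$. In both cases $R<\infty$.

Take $\kappa$ for this $R$, and $\underline t$ for $U=R/\omega$. By (2.9), every $x$ with $D(x)\le R$ satisfies

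$$\frac{\eta}{\kappa^2}D(x)^2\le\eta\|H(x)\|^2\le\Psi(x)\le(\kappa+1)\|H(x)\|^2\le\frac{\kappa+1}{\omega^2}D(x)^2. \tag{3.6}$$

Define

$$q=1-\frac{\eta\min\{\underline t,1-c\}}{\kappa+1}\in(0,1),\qquad\Gamma=\max\Big\{1,\frac{(\kappa+1)\kappa^2}{\eta\omega^2}\Big\}.$$

Suppose that $x_k\in S$. If $k\notin K$, then (2.10) and (3.6) give $\Psi(x_{k+1})\le q\Psi(x_k)$. If $k\in K$, then $D(x_{k+1})\le D(x_k)$ by Lemma 3.4(i), and (3.6) gives $\Psi(x_{k+1})\le\Gamma\Psi(x_k)$.

Choose $M_0\ge3$ with $\Gamma/q\le q^{-M_0/2}$. If $K$ is $M_0$-separated, at most $k/M_0$ of the indices $0,\dots,k-1$ belong to $K$. By induction, $x_k\in S$ and

$$\Psi(x_k)\le q^k(\Gamma/q)^{k/M_0}\Psi(x_0)\le q^{k/2}\Psi(x_0).$$

Below, $C$ denotes positive constants independent of $k$. By (3.6) and Lemma 3.3,

$$\|u_k\|\le Cq^{k/4},\qquad\|u_{k+1}\|\le C\|u_k\|,\qquad\underline t\le t_k\le\theta_k. \tag{3.7}$$

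*The steps.* Both updates in Step 3 satisfy $\|s_k\|\le t_k\|u_k\|\le\|d_k\|$. Since $u_k\to0$ and $H$ is continuous, it suffices to prove

$$\|d_k\|\le Cq^{k/4}. \tag{3.8}$$

Under a bounded rule this follows from (3.7). Under the spectral rule with $\nu>0$, there is no a priori bound on $\theta_k$, and we argue as follows.

The function $D$ is convex. Hence every $y$ on the segment from $x_k$ to $x_{k+1}$ satisfies

$$\|H(y)\|\le\omega^{-1}\max\{D(x_k),D(x_{k+1})\}\le C\|u_k\|.$$

For both updates, direct substitution gives $-\langle u_k,s_k\rangle=\|s_k\|^2/t_k>0$. Thus Proposition 2.5 applies for all large $k$, and (3.1) yields

$$\theta_{k+1}\le\frac{\|s_k\|^2}{\langle u_{k+1}-u_k,s_k\rangle}\le\max\Big\{2t_k,\ C\frac{t_k^2\|u_k\|^2}{\|s_k\|^2}\Big\}.$$

If $k\notin K$, then $\|s_k\|=t_k\|u_k\|$. If $k\in K$, then $\|s_k\|\ge\sigma\alpha_kt_k\|u_k\|$ by (3.2), and $1/\alpha_k\le\theta_k/\underline t$. With (3.7), we conclude that for large $k$,

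$$\theta_{k+1}\le Ct_k\quad(k\notin K),\qquad\theta_{k+1}\le C\theta_k^2\quad(k\in K). \tag{3.9}$$

Let $k\notin K$ be large, so that $w_k=u_{k+1}$. Since $c<1/2$, we have $\beta<3$. Proposition 2.3 with $N=1$ gives $t_k\langle u_{k+1},u_k\rangle\le\langle u_k,x_k-x^*\rangle$ for all $x^*\in X^*$. Choosing the nearest solution and using (3.2), we get

$$\sigma\alpha_kt_k\|u_{k+1}\|\|u_k\|\le t_k\langle u_{k+1},u_k\rangle\le\kappa\|u_k\|^2.$$

As $\alpha_k=t_k/\theta_k$, this says that $t_k^2\|u_{k+1}\|\le(\kappa/\sigma)\|d_k\|$. By (3.9),

$$\theta_{k+1}^2\|u_{k+1}\|\le C\|d_k\|,\quad\text{that is,}\quad\|d_{k+1}\|^2\le C\|u_{k+1}\|\|d_k\|\qquad(k\notin K). \tag{3.10}$$

Now let $k\in K$ be large. Then $k-1,k-2\notin K$, because $M_0\ge3$. By (3.7), (3.9), and (3.10) at these two indices,

$$\|d_{k+1}\|\le C\theta_k^2\|u_k\|\le C\|d_{k-1}\|,\qquad\|d_{k-1}\|^2\le C\|u_{k-1}\|\|d_{k-2}\|.$$

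Consequently, for all large $k$, whether or not $k\in K$,

$$\|d_{k+1}\|^2\le Cq^{k/4}\max\{\|d_k\|,\|d_{k-2}\|\}.$$

The numbers $a_k=q^{-k/4}\|d_k\|$ therefore satisfy $a_{k+1}^2\le C'\max\{a_k,a_{k-2}\}$ for $k\ge k_0$, with suitable $C'$ and $k_0$. By induction, $a_k\le\max\{C',a_0,\dots,a_{k_0}\}$ for all $k$. This proves (3.8) and the theorem. □

The linear rates depend on the error bound constant $\kappa$. The next estimate does not, and it improves as the accepted steps grow.

**Corollary 3.6.** *Let $1/2<c<1$, $\tau L<2(1+c)$, and $K=\emptyset$. Put $\chi=1-(1-c)\max\{1,1/(4-\beta)\}$. Then $\chi>1/2$, and for every completed iteration $k$,*

$$f(T(x_k))-f^*\le\frac{\chi(1+c/\omega)}{2\chi-1}\cdot\frac{D(x_0)^2}{\tau\sum_{j=0}^kt_j}. \tag{3.11}$$

*Proof.* The hypotheses give $1-c<1/2$ and $4-\beta>2(1-c)$, so $\chi>1/2$. Let $x^*$ be the solution nearest to $x_0$, and take $N=\max\{1,1/(4-\beta)\}$. The right side of (2.4) is then nonnegative, and (3.5) gives $\langle u_j,x_j-x^*\rangle\ge\chi t_j\|u_j\|^2$. Hence

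$$\|x_{j+1}-x^*\|^2\le\|x_j-x^*\|^2-(2-1/\chi)\,t_j\langle u_j,x_j-x^*\rangle.$$

For $j\le k$, Proposition 2.4 and (2.3) give

$$F(T(x_k))\le\Psi(x_k)\le\Psi(x_j)\le(1+c/\omega)\langle u_j,x_j-x^*\rangle.$$

Summing over $j=0,\dots,k$ proves (3.11). □

*Remark 3.7.* Propositions 2.1 and 2.3 and Lemmas 3.3 and 3.4 use only (2.1) and (2.2). Inequality (2.2) holds for every convex $g$ with $L$-Lipschitz gradient [25, Theorem 2.1.5]. These four statements thus remain valid for such a $g$ and any closed proper convex regularizer, with $H(x)=x-\operatorname{prox}_h(x-\nabla G(x))$, provided a minimizer exists. If $c\ge1/2$ and $\tau L<2(1+c)$, summing (3.4) gives $H(x_k)\to0$. The bounded sequence $\{x_k\}$ then has a cluster point in $X^*$, and it converges to that point by (3.4).

## 4. Sharpness and Applications to Compressed Sensing

We first show that the decrease of distances in Theorem 3.5(i) needs $c\ge1/2$, even for the spectral rule and small $\tau L$.

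**Proposition 4.1.** *For every $c\in[0,1/2)$ there are an instance of (1.1) with $n=2$ and a unique solution $x^*$, parameters with $\tau L<1$, and a starting point with the following property. Under the spectral rule, if $0,1\notin K$, then $\|x_2-x^*\|>\|x_1-x^*\|$.*

*Proof.* Choose $a\in(0,2)$ with $a^2/(4+a^2)>c$, and then $\ell>(8+2a^2)/(4-a^2)$. Let

$$A=\epsilon I,\quad b=\epsilon^{-1}(1,1-a)^T,\quad\rho=\tau=1,\quad\nu=0,\quad r=1/\ell,\quad0<\sigma<\frac a{\sqrt{4+a^2}}.$$

Then $\nabla g(x)=\epsilon^2x-(1,1-a)^T$ and $\tau L=\epsilon^2$. The unique solution is $x^*=0$.

The mapping $H$ is jointly continuous in $(x,\epsilon)$, including at $\epsilon=0$, where it is the projection onto the box $[-2,0]\times[a-2,a]$. Run two iterations with this limiting mapping:

$$\begin{aligned}
x_0&=(-4,(\ell+2)a)^T,& H(x_0)&=(-2,a)^T,&\theta_0&=1,\\
x_1&=(-2,(\ell+1)a)^T,& H(x_1)&=(-2,a)^T,&\theta_1&=\ell,\\
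x_2&=(2\ell-2,a)^T,& H(x_2)&=(0,a)^T.
\end{aligned}$$

By the choice of $a$ and $\sigma$, the test (3.2) holds strictly at $\alpha=1$ in both iterations. Moreover,

$$\|x_2\|^2-\|x_1\|^2=(4-a^2)\ell^2-(8+2a^2)\ell>0.$$

All these strict inequalities persist for small $\epsilon>0$. □

With $c=0$, this disproves Lemma 3.7 and assertion (3.13) of Theorem 3.8 in [10], for every $M\ge2$. For instance, $a=1$, $\ell=5$, and $\sigma=0.4$ give $x_1\to(-2,6)^T$ and $x_2\to(8,1)^T$ as $\epsilon\to0$.

The second example concerns the range of $\tau$.

**Proposition 4.2.** *Let $c\in[0,1)$ and $\bar\beta>2(1+c)$. There are an instance of (1.1) with $n=2$, parameters with $\tau L<\bar\beta$, a starting point, and a bounded rule for which Algorithm 3.1 with $K=\emptyset$ generates a nonconstant periodic sequence.*

*Proof.* Choose $a>0$ with $2(1+c)<a^2<\min\{\bar\beta,4\}$. Let $\rho=\tau=1$, $x^*=(1,0)^T$, and

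$$A=\begin{pmatrix}\epsilon&a\\0&\epsilon\end{pmatrix},\qquad b=Ax^*+A^{-T}\begin{pmatrix}1\\0\end{pmatrix},\qquad J=\begin{pmatrix}\epsilon^2&\epsilon a\\0&1\end{pmatrix}.$$

Then $\nabla g(x^*)=(-1,0)^T$, and (1.2) gives $H(x)=J(x-x^*)$ on a neighborhood $V$ of $x^*$. For small $\epsilon>0$, we have $L\le a^2+2\epsilon^2<\bar\beta$ and $\|J\|\le2$.

Put $\zeta=(1-c)/4$ and $\ell_p=1+(1-\zeta)^{-p}$ for positive integers $p$. Since $p/\ell_p\to0$, the function

$$\lambda\mapsto(\lambda-1)(1-\zeta\lambda/\ell_p)^p$$

tends to $\lambda-1$ uniformly on $[1,3]$. For large $p$, it therefore takes the value $1$ at some $\lambda_p\in(1,3)$, and $\lambda_p\to2$. Set $\epsilon^2=\lambda_p/\ell_p$, which tends to zero. The polynomial $(1-\zeta\mu)^p(1-\ell_p\mu)$ equals $-1$ at both of the distinct eigenvalues $\mu=1$ and $\mu=\epsilon^2$ of $J$. Hence

$$(I-\zeta J)^p(I-\ell_pJ)=-I. \tag{4.1}$$

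Let $\{\theta_k\}$ repeat one value $\ell_p$ followed by $p$ values $\zeta$. Take $u_0=\delta(1,-a\epsilon/2)^T$ with $\delta>0$, and $x_0=x^*+J^{-1}u_0$. By (4.1), the recursion

$$x_{k+1}-x^*=(I-\theta_kJ)(x_k-x^*)$$

reverses the sign of $x_k-x^*$ every $p+1$ steps. Its orbit is periodic, nonconstant, and avoids $x^*$. Once $p$ is fixed, the orbit lies in $V$ for small $\delta$.

It remains to check (3.2) at $\alpha=1$. At a short step,

$$\langle(I-\zeta J)u_k,u_k\rangle\ge(1-2\zeta)\|u_k\|^2>c\|u_k\|^2.$$

At a long step, $u_k=\pm u_0$, and $\langle Ju_0,u_0\rangle=\delta^2\epsilon^2(1-a^2/4)$. Since $\delta\le\|u_0\|$,

$$\langle(I-\ell_pJ)u_0,u_0\rangle\ge\big(1-\lambda_p(1-a^2/4)\big)\|u_0\|^2.$$

The coefficient tends to $a^2/2-1>c$, so it exceeds $c$ for large $p$. The finitely many cosines between successive residuals are then positive. Any $\sigma>0$ below their minimum makes (3.2) hold at every step. □

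We finish with the consequences for compressed sensing. As observed for general line searches in [17], the identity

$$\nabla g(x_k+\alpha d_k)=\nabla g(x_k)+\alpha A^TAd_k$$

allows all trial points to share one product with $A$ and one with $A^T$. With $K=\emptyset$, every iteration of Algorithm 3.1 therefore costs two such products, as iterative shrinkage does.

If the sensing matrix has orthonormal rows, then $L=1$. Theorem 3.5 gives linear convergence at this cost for every $\tau<2$ with the line search of [10] unchanged. It does so for every $\tau<4$ once $c\in[0,1)$ is chosen above $\tau/2-1$. The value $\tau=7$ used in the experiments of [10] is covered neither by the theorem stated there nor by ours.

Three questions remain undecided. We have not treated the endpoint $\tau L=2(1+c)$. Proposition 4.2 uses a bounded rule, so the spectral rule alone may tolerate a larger $\tau$. Finally, for $c<1/2$ and projections every $M$ iterations with $2\le M<M_0$, distances can increase, but we do not know whether convergence itself can fail.
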